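\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\overline{v}}

\begin{document}
\title{Entry and disclosure in group contests: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Boosey, Brookins and Ryvkin rank disclosure policies in symmetric best-shot all-pay contests among groups with independent private values. They assume that entry follows a cutoff and that, after disclosure, only the strongest entrant in each group invests. We give a short proof of their ranking under the same assumptions. For groups of $m\geqslant2$ players, within-group disclosure leaves entry unchanged and raises expected investment relative to no disclosure. Full disclosure weakly increases entry, and it raises expected investment if the distribution of values has elasticity at least $\frac{1}{2(m-1)}$, which is half of the original bound. The proof uses pivotal payments and a count of non-entrants, and never conditions on the number of entrants. An example shows that a cutoff equilibrium of the assumed kind need not exist.
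\end{abstract}

\section{Introduction}

When groups compete for a prize that all their participating members enjoy, each member hopes that a teammate will do the work. An organizer can influence this incentive, and also the decision to take part, by choosing what participants learn about one another. \citet{BBR}, henceforth BBR, study this choice in an all-pay contest among $n$ groups of $m$ potential members, where a group's performance is its largest investment. They compare \textbf{no disclosure} (ND), \textbf{within-group disclosure} (WD) and \textbf{full disclosure} (FD) of the entrants' valuations. They consider symmetric cutoff entry, and assume that under WD and FD only the strongest entrant in each group invests.

Their main result consists of four propositions. We prove all four in the same setting and keep their numbering.
\begin{enumerate}
\item For $m=1$, expected aggregate investment is lower under FD than under ND.
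\item For $m\geqslant2$, it is higher under WD than under ND, and entry is the same.
\item For $m\geqslant2$, there is more entry under FD than under ND, unless everyone already enters under ND.
\item For $m\geqslant2$, expected aggregate investment is higher under FD than under ND if the distribution of valuations has elasticity at least $\frac{1}{2(m-1)}$. BBR require $\frac{1}{m-1}$.
\end{enumerate}

The original proof conditions on the numbers of entrants in the various groups. This leads to binomial sums with up to three indices, combined in the case of FD with triple integrals. Two observations remove these computations.

The first concerns investment. Let $T_1>T_2$ be the two largest of the $n$ group maxima, counting the valuations of entrants and non-entrants alike, and let $F$ be the distribution of valuations. Under each policy, the expected sum of all investments is the expectation of $T_2$ times a weight, taken over the event that $T_2$ clears the entry cutoff. The weights are
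\[
\text{WD: } 1,\qquad \text{ND: } \left(\frac{F(T_2)}{F(T_1)}\right)^{m-1},\qquad \text{FD: } \frac12\left(1+\frac{T_2}{T_1}\right).
\]

The second concerns entry. Full disclosure moves some probability of winning from the strongest group to the runner-up. The runner-up has, on average, more members who stay out, and the marginal entrant is in the position of such a member. She therefore gains.

Like BBR, we determine each cutoff from the marginal type's entry condition. The comparisons thus apply to every symmetric cutoff equilibrium of the assumed kind. We do not claim that such an equilibrium always exists, and Example \ref{ex:exist} shows that it may not.

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} sets up the model. Sections \ref{sec:ind} and \ref{sec:groups} give the proofs for individuals and for groups. Section \ref{sec:ex} contains examples, on which the proofs do not depend, and Section \ref{sec:conc} concludes.

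\section{Related literature}\label{sec:lit}

The model and the four comparisons are due to BBR, and we know of no other proof of the comparisons for groups. Without entry, the ND equilibrium was derived by \citet{BM}, who also identified the role of the elasticity of $F$. For individuals and a fixed number of players, the ranking of ND above FD is due to \citet{MM}.

Our tools are classical. We use revenue equivalence \citep{Myerson} to write each bid as an expected pivotal payment in the sense of \citet{Clarke}. The complete-information all-pay auction was solved by \citet{HR} and \citet{BKV}.

Several ideas come from BBR. They interpret the case $m=1$ through revenue equivalence, and they attribute the additional entry under FD to the runner-up's chance of winning. They also use the elasticity to compare $F(T_2)/F(T_1)$ with $T_2/T_1$, and our check that followers invest nothing adapts their Appendix A.3. This paper adds the common representation of the three policies, the counting argument for entry, the weaker elasticity condition, and the exact examples.

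\section{Model setup}\label{sec:model}

There are $n\geqslant2$ groups, each with $m\geqslant1$ risk neutral players. Valuations are private and drawn independently from a distribution $F$ on $V=[\vl,\vh]\subseteq\mathbb{R}_+$, where $\vh$ may be infinite. The density $f$ is positive almost everywhere and continuous on the interior of $V$.

Each player either takes an outside option $\omega\in[0,\vh)$ or enters. Entrants then choose and pay nonnegative investments, also called bids. Among the groups that have entrants, the one with the largest individual investment wins, with ties broken at random. Each entrant in that group receives her valuation.

\paragraph{Information disclosure} Before investing, an entrant learns nothing new under ND. She learns the valuations of her own group's entrants under WD, and those of all entrants under FD. A group's highest-valuation entrant is its \emph{leader}, and its other entrants are \emph{followers}.

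\paragraph{Analysis} A \emph{cutoff profile} with cutoff $c\in[\vl,\vh)$ has three properties.
\begin{itemize}
\item[(i)] A player enters if and only if her valuation is at least $c$.
\item[(ii)] Investments form an equilibrium of the second stage. Under ND all entrants use one strictly increasing bidding function. Under WD and FD only leaders invest, and under WD they use one strictly increasing bidding function.
\item[(iii)] Type $c$ expects at least $\omega$ from entering, and exactly $\omega$ if $c>\vl$.
\end{itemize}
These are the profiles that BBR compare. Condition (iii) is necessary for (i) and (ii) to describe an equilibrium of the whole game, since types just below $c$ could enter and invest nothing. All the propositions below concern cutoff profiles.

\paragraph{The principal's objective} Expected \emph{aggregate} investment $B$ is the expected sum of the groups' largest investments. Expected \emph{total} investment $B^{\rm tot}$ is the expected sum of all investments. Subscripts N, W and F indicate the policy. The two objectives coincide under WD and FD.

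\paragraph{Notation} All maxima are taken over \emph{potential} members, whether or not they enter. Ties among valuations have probability zero and are ignored. For a given player, $Y$ is the highest valuation in the other groups and, if $m\geqslant2$, $Z$ is the highest valuation among her teammates. Her own valuation, $Y$ and $Z$ are independent.

Let $T_1>T_2$ be the two largest group maxima, call the corresponding groups \emph{first} and \emph{second}, and put $R=T_2/T_1<1$. We assume $\E T_2<\infty$, so that the quantities being compared are finite. We write $\E[X;A]$ for the expectation of $X$ times the indicator of $A$.

\paragraph{Standard facts} We use three.
\begin{itemize}
\item[(F1)] Suppose that $w=v$ maximizes $vQ(w)-b(w)$ for every $v$ in an interval with lower endpoint $c$. Then $vQ(v)-b(v)=cQ(c)-b(c)+\int_c^vQ(t)\dd t$. In particular, $Q$ and $b(c)$ determine $b$ \citep{Myerson}.
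\item[(F2)] An all-pay auction with commonly known valuations $t_1>t_2>\cdots$ has a unique equilibrium. Only the top two players bid, with mean bids $t_2/2$ and $t_2^2/(2t_1)$. The second wins with probability $t_2/(2t_1)$, and the first wins otherwise. The first earns $t_1-t_2$ and all others earn zero \citep{HR,BKV}.
\item[(F3)] Given all the group maxima, the other $m-1$ valuations in a group with maximum $T$ are independent, and each lies below $x\leqslant T$ with probability $F(x)/F(T)$ \citep{DN}.
\end{itemize}
The following consequence of (F1) gives every bidding function we need.

\begin{lemma}\label{lem}
Let $A$ be the sure event or the event $\{Z<Y\}$. Suppose that, when the other bidders use a common strictly increasing function on $[c,\vh]$, bidding as type $w$ wins with probability $Q(w)=Q(c)+\PP(A,\ c\leqslant Y<w)$. Then the unique symmetric, strictly increasing equilibrium bidding function is
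\[
b(v)=\E[Y;\ A,\ c\leqslant Y<v].
\]
\end{lemma}

\begin{proof}
This function is continuous and strictly increasing, with $b(c)=0$. Type $v$ who bids $b(w)$ earns $vQ(c)+\E[v-Y;\ A,\ c\leqslant Y<w]$, which is largest at $w=v$. Bids above the range of $b$ do no better than letting $w\to\vh$. Conversely, in any such equilibrium a zero bid wins with probability $Q(c)$, so type $c$ bids zero. Uniqueness then follows from (F1).
\end{proof}

\section{Contests among individuals ($m=1$)}\label{sec:ind}

Type $c$ is the weakest entrant. Under either policy she earns $c$ if she is alone and zero otherwise. Hence both policies have the same cutoff, the least $c\in V$ with $cF(c)^{n-1}\geqslant\omega$.

\paragraph{No disclosure} Bidding as type $w$ wins when $Y<w$, so Lemma \ref{lem} gives the bid $\E[Y;\ c\leqslant Y<v]$. A player's ex ante expected investment is the same expression with $v$ random. The event $Y<v$ occurs for exactly one player, and for her $Y=T_2$. Adding over players gives
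\begin{equation}\label{eq:private}
B_{\rm N}=\E[T_2;\ T_2\geqslant c].
\end{equation}

\paragraph{Full disclosure} Nothing is invested if $T_2<c$. Otherwise (F2) applies, so
\begin{equation}\label{eq:public}
B_{\rm F}=\E\left[T_2\,\frac{1+R}{2};\ T_2\geqslant c\right].
\end{equation}
Since $R<1$, the first comparison follows.

\begin{proposition}\label{p1}
If $m=1$, then ND and FD have the same cutoff, and $B_{\rm F}<B_{\rm N}$.
\end{proposition}

\section{Contests among groups ($m\geqslant2$)}\label{sec:groups}

\subsection{No disclosure}

An entrant who bids as type $w\geqslant c$ wins when $Y<\max\{w,Z\}$. Compared with $w=c$, she adds the event $\{Z<Y,\ c\leqslant Y<w\}$. By Lemma \ref{lem},
\begin{equation}\label{eq:bN}
b_{\rm N}(v)=\E[Y;\ Z<Y,\ c\leqslant Y<v].
\end{equation}
Type $c$ pays nothing, so she earns
\begin{equation}\label{eq:pi}
\pi(c)=c\,\PP(Y<\max\{c,Z\}).
\end{equation}
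The function $\pi$ is continuous and strictly increasing, and it tends to $\vh>\omega$ as $c\to\vh$. The cutoff is therefore unique: it is the least $v^*\in V$ with $\pi(v^*)\geqslant\omega$.

Now let $v$ be random in (\ref{eq:bN}) and add over all players. The event in (\ref{eq:bN}) can occur only for the player with the highest valuation, for whom $Y=T_2$. It does occur when $T_2\geqslant v^*$ and her $m-1$ teammates are all below $T_2$. By (F3),
\begin{equation}\label{eq:BN}
B_{\rm N}^{\rm tot}=\E[T_2\,\rho;\ T_2\geqslant v^*],\qquad\text{where }\rho=\left(\frac{F(T_2)}{F(T_1)}\right)^{m-1}<1.
\end{equation}
Moreover $B_{\rm N}<B_{\rm N}^{\rm tot}$, because with positive probability two teammates both invest.

\subsection{Within-group disclosure}

We first check that followers are content to invest nothing. The argument also covers FD. Let $p(x)$ be the probability, given the group's information, that it wins with performance $x$. The leader's realized investment $x_0$ maximizes $zp(x)-x$, where $z$ is her valuation. For a follower with valuation $v<z$, investing $x\leqslant x_0$ brings no benefit. Investing $x>x_0$ brings
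\[
v[p(x)-p(x_0)]\leqslant z[p(x)-p(x_0)]\leqslant x-x_0,
\]
which does not exceed its cost $x$.

The leaders thus play the contest of Section \ref{sec:ind}, with the group maxima as valuations, and bid $b_{\rm W}(v)=\E[Y;\ c\leqslant Y<v]$. Type $c$ pays nothing, whether she leads or follows, and she wins when $Y<\max\{c,Z\}$. Her payoff is again $\pi(c)$, so the cutoff is again $v^*$. By (\ref{eq:private}),
\begin{equation}\label{eq:BW}
B_{\rm W}=\E[T_2;\ T_2\geqslant v^*].
\end{equation}
Comparing this with (\ref{eq:BN}) proves the second result.

\begin{proposition}\label{p2}
If $m\geqslant2$, then ND and WD have the same cutoff, and $B_{\rm W}>B_{\rm N}^{\rm tot}>B_{\rm N}$.
\end{proposition}

\subsection{Full disclosure}

Let $\pi_{\rm F}(c)$ be the payoff of type $c$ from entering under FD when the others use cutoff $c$. We claim that $\pi_{\rm F}(c)>\pi(c)$ whenever $\vl<c<\vh$.

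Draw all valuations and consider a player who stays out. Suppose that she alone entered instead, with valuation $c$. Let $D$ be her payoff under FD minus her payoff under WD, averaged over any mixed bids. There are three cases.
\begin{itemize}
\item No other group has an entrant. She earns $c$ under both policies.
\item Another group has an entrant but hers has none. She becomes the weakest leader and earns zero under both policies.
\item Both her group and another have entrants, so $T_2\geqslant c$. She becomes a follower and changes no bid. Under WD the first group wins for sure. Under FD, by (F2), it cedes probability $R/2$ to the second group.
\end{itemize}
Thus, when $T_2\geqslant c$, we have $D=cR/2$ for each non-entrant of the second group and $D=-cR/2$ for each non-entrant of the first. In all other situations $D=0$.

Add $D$ over all non-entrants and take expectations. Each of the $nm$ players stays out with probability $F(c)$, independently of the others' valuations, which alone determine her $D$. Hence
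\begin{equation}\label{eq:count}
nmF(c)\,[\pi_{\rm F}(c)-\pi(c)]=\frac{c}{2}\,\E[R\,(K_2-K_1);\ T_2\geqslant c],
\end{equation}
where $K_1$ and $K_2$ are the numbers of non-entrants in the first and second groups. By (F3), given the group maxima and $T_2\geqslant c$, the mean of $K_i$ is $(m-1)F(c)/F(T_i)$. This is strictly larger for $i=2$ than for $i=1$. So the right side of (\ref{eq:count}) is positive, which proves the claim.

Let $v^*_{\rm F}$ be any FD cutoff.\footnote{At least one exists. Given the others' valuations, type $c$ earns $c$ times a number in $[0,1]$ that changes only when $c$ crosses $Y$ or $Z$. So $\pi_{\rm F}$ is continuous, and by the claim it exceeds $\omega$ near $\vh$. Either $\pi_{\rm F}(\vl)\geqslant\omega$ or the intermediate value theorem applies. We do not need uniqueness.} If $v^*_{\rm F}>\vl$, then $\pi(v^*_{\rm F})<\pi_{\rm F}(v^*_{\rm F})=\omega\leqslant\pi(v^*)$, and so $v^*_{\rm F}<v^*$. The only other possibility is $v^*_{\rm F}=\vl$. This establishes the entry comparison.

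\begin{proposition}\label{p3}
If $m\geqslant2$, then $v^*_{\rm F}\leqslant v^*$, and the inequality is strict when $v^*>\vl$.
\end{proposition}

As under WD, the leaders play the contest of Section \ref{sec:ind}, so (\ref{eq:public}) gives
\begin{equation}\label{eq:BF}
B_{\rm F}=\E\left[T_2\,\frac{1+R}{2};\ T_2\geqslant v^*_{\rm F}\right].
\end{equation}

\begin{proposition}\label{p4}
If $m\geqslant2$ and the elasticity $\xi(t)=tf(t)/F(t)$ is at least $\frac{1}{2(m-1)}$ on the interior of $V$, then $B_{\rm F}>B_{\rm N}^{\rm tot}>B_{\rm N}$.
\end{proposition}

\begin{proof}
We have $-\log\rho=(m-1)\int_{T_2}^{T_1}\frac{\xi(t)}{t}\dd t\geqslant-\frac12\log R$. Therefore
\[
\rho\leqslant\sqrt{R}<\frac{1+R}{2}.
\]
The weight in (\ref{eq:BF}) thus exceeds the weight in (\ref{eq:BN}). By Proposition \ref{p3}, the event in (\ref{eq:BF}) contains the event in (\ref{eq:BN}).
\end{proof}

Finally, symmetry among the other $nm-1$ players gives $\PP(Y<Z)=\frac{m-1}{nm-1}$. So $v^*=\vl$ exactly when $\omega\leqslant\frac{m-1}{nm-1}\vl$, and then $v^*_{\rm F}=\vl$ too. Comparing (\ref{eq:BW}) with (\ref{eq:BF}) recovers BBR's corollary.

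\begin{corollary}\label{cor}
If $m\geqslant2$ and $\omega\leqslant\frac{m-1}{nm-1}\vl$, then all three cutoffs equal $\vl$, and $B_{\rm W}>\max\{B_{\rm N},B_{\rm F}\}$.
\end{corollary}

\section{Examples}\label{sec:ex}

BBR show numerically that FD can lie on either side of ND and of WD. Proposition \ref{p4} and Corollary \ref{cor} give one direction of each comparison. The first two examples give the other directions, in equilibria of the whole game.

\begin{example}[FD below ND]
Let $m\geqslant2$, $\omega=0$ and $F(v)=v^{1/s}$ on $[0,1]$, so that $\xi=1/s$. Full entry is an equilibrium under each policy, since investing nothing secures a nonnegative payoff.

Put $N=nm$ and $C=m^2n(n-1)$. The pair $(F(T_1),F(T_2))$ has density $Cu_1^{m-1}u_2^{N-m-1}$ on $0<u_2<u_1<1$. Adding (\ref{eq:bN}) over leaders only gives $B_{\rm N}=\E[T_2F(T_2)^{m-1}]$. Integrating this expression, (\ref{eq:BN}) and (\ref{eq:BF}) yields
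\begin{gather*}
B_{\rm N}=\frac{C}{(s+N-1)(s+N+m-1)},\qquad B^{\rm tot}_{\rm N}=\frac{C}{(s+N-1)(s+N)},\\
B_{\rm F}=\frac{C}{2(s+N)}\left(\frac{1}{s+N-m}+\frac{1}{2s+N-m}\right).
\end{gather*}
For $n=m=2$ and $s=6$, we get $B_{\rm F}=\frac{11}{140}<\frac{8}{99}=B_{\rm N}$.

In general, $B_{\rm F}>B_{\rm N}^{\rm tot}$ if and only if $(m-1)(3s+2N-2m)>s(s+N-m)$. If $s>2(m-1)$, this fails for large $n$. So for the comparison of \emph{total} investment, no smaller constant in Proposition \ref{p4} works for all $n$.
\end{example}

\begin{example}[FD above WD]
Let $n=m=2$, $\omega=\frac38$ and $V=[1,12]$. For small $\varepsilon>0$, choose $F$ with $F(1+\varepsilon)=\frac15$ and $f\leqslant\varepsilon$ on $[1+\varepsilon,12-\varepsilon]$. Call types above $12-\varepsilon$ \emph{high}. Here (\ref{eq:pi}) reads $\pi(c)=c\,[1+2F(c)^3]/3$, so $1+\varepsilon<v^*<\frac98$.

Under WD, the cutoff $v^*$ gives an equilibrium. A type $v<v^*$ who entered would best invest nothing, and would earn $v\omega/v^*<\omega$. A type $v\in[v^*,12-\varepsilon]$ earns at least
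\[
\pi(v)-b_{\rm W}(v)\geqslant\omega+\tfrac13(v-v^*)-24\varepsilon(v-v^*)\geqslant\omega.
\]
A high type secures at least $(12-\varepsilon)/25>\omega$ by investing nothing.

Under FD, full entry is an equilibrium. A type that is not high has a high teammate with probability $\frac45-O(\varepsilon)$, and then wins at no cost with probability at least $\frac12-O(\varepsilon)$. She earns at least $\frac25-O(\varepsilon)>\omega$. A high type $v$ earns at least $v-Y$ when $Y<v$, whether she leads or follows. She therefore earns at least $(11-2\varepsilon)/25>\omega$.

As $\varepsilon\to0$, the probability that $T_2$ is high tends to $P=(24/25)^2$. Then (\ref{eq:BW}) gives $B_{\rm W}\to12P$, while (\ref{eq:BF}) gives $\liminf B_{\rm F}\geqslant12P+\frac12(1-P)$. Hence $B_{\rm F}>B_{\rm W}$ for small $\varepsilon$.
\end{example}

Under ND, a cutoff profile is always an equilibrium of the whole game, because an entrant's optimal payoff is nondecreasing in her valuation. Under WD and FD, a higher valuation also makes her more likely to be the one who pays.

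\begin{example}[Nonexistence]\label{ex:exist}
Let $n=m=2$, $\omega=\frac12$, and let $F$ be uniform on $[2,3]$. By Corollary \ref{cor}, the only possible cutoff is $2$. Under WD and under FD, a leader of type $v$ expects $\E[v-Y;\ Y<v]\leqslant3-\E Y=\frac13$. Type $v$ is a follower with probability $3-v$, so her payoff from entering is at most $\frac13+3(3-v)$. This is below $\omega$ for $v$ near $3$, and those types prefer to stay out.

Thus neither policy has a symmetric cutoff equilibrium in which only leaders invest. In particular, the assertion in BBR's Appendix A.5, that the FD payoff increases with the valuation above the cutoff, does not hold for every $F$. Propositions \ref{p1}--\ref{p4} do not use it.
\end{example}

\section{Concluding remarks}\label{sec:conc}

For cutoff profiles, the ranking of disclosure policies reduces to comparing the weights $1$, $\rho$ and $\frac{1+R}{2}$, together with the count of non-entrants in (\ref{eq:count}). Both the formula for $\rho$ and the sign of that count come from one fact: below a group's maximum, its members are draws from a truncated distribution.

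We have not treated BBR's extensions to unequal group sizes, additive aggregation, the highest investment, or the choice between group and individual contests. We also leave open how the policies compare in equilibrium when, as in Example \ref{ex:exist}, entry cannot follow a cutoff.

\begin{thebibliography}{9}

\bibitem[Barbieri and Malueg(2016)]{BM}
Barbieri, S., and D.~A. Malueg. 2016. ``Private-information group contests: Best-shot competition.'' \emph{Games and Economic Behavior} 98: 219--234.

\bibitem[Baye, Kovenock and de Vries(1996)]{BKV}
Baye, M.~R., D. Kovenock, and C.~G. de Vries. 1996. ``The all-pay auction with complete information.'' \emph{Economic Theory} 8: 291--305.

\bibitem[Boosey, Brookins and Ryvkin(2025)]{BBR}
Boosey, L., P. Brookins, and D. Ryvkin. 2025. ``Entry and disclosure in group contests.'' arXiv:2503.20092. Numbering refers to the version dated June 12, 2026.

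\bibitem[Clarke(1971)]{Clarke}
Clarke, E.~H. 1971. ``Multipart pricing of public goods.'' \emph{Public Choice} 11: 17--33.

\bibitem[David and Nagaraja(2003)]{DN}
David, H.~A., and H.~N. Nagaraja. 2003. \emph{Order Statistics}, 3rd ed. Wiley.

\bibitem[Hillman and Riley(1989)]{HR}
Hillman, A.~L., and J.~G. Riley. 1989. ``Politically contestable rents and transfers.'' \emph{Economics and Politics} 1: 17--39.

\bibitem[Morath and M\"unster(2008)]{MM}
Morath, F., and J. M\"unster. 2008. ``Private versus complete information in auctions.'' \emph{Economics Letters} 101: 214--216.

\bibitem[Myerson(1981)]{Myerson}
Myerson, R.~B. 1981. ``Optimal auction design.'' \emph{Mathematics of Operations Research} 6: 58--73.

\end{thebibliography}

\end{document}
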